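# A Short Proof of the Delayed Feedback Capacity Formula for ARMA Gaussian Noise Channels

Claude

*Autonomous unpublished manuscript*

*Abstract*—We study a power-constrained Gaussian channel with delayed noiseless feedback, whose noise is an ARMA process with a stable and stably invertible shaping filter. Yang and Kavčić expressed the maximal information rate of (asymptotically) stationary sources as a maximization constrained by an algebraic Riccati equation. We give a short, self-contained proof of their formula. The upper bound compares the best state estimator with an estimator of fixed gain, and holds for all sources, stationary or not. For the lower bound, we load the channel memory with a Gaussian vector whose covariance solves the Riccati equation, so that the steady-state Kalman filter can be used at once. The proof needs no reduction to Gaussian sources and no existence or convergence theorem for Riccati equations.

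## I. INTRODUCTION

Schalkwijk and Kailath [1] gave a capacity-achieving linear feedback code for white Gaussian noise. For colored noise, Cover and Pombra [2] characterized the feedback capacity as a limit of finite-block problems. Yang, Kavčić and Tatikonda [3] described the optimal source in state-space terms, and Kim [4] showed that stationary sources suffice for stationary noise. Convex formulations were developed in [5], [6], [7]. Optimal Schalkwijk–Kailath schemes for rational noise spectra are given in [8], [9].

For *delayed* feedback, Yang and Kavčić [10, Theorem 3] obtained a finite-dimensional formula for the maximal information rate of stationary sources. They restrict the source to be Gaussian, then Gauss-Markov, then dependent on the feedback only through the posterior of the state. They then pass to the steady state of the Kalman filter, leaving implicit why a given solution of the Riccati equation can be reached from the known initial state.

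The closest later work is that of Sabag, Kostina and Hassibi [11], whose convex program covers delayed feedback. Their converse uses a reduction to linear Gaussian policies, a time-varying Kalman filter and a sequential convex program. Their lower bound uses the convergence of a Riccati recursion under a detectability condition, which can be verified in the present model. Thus neither the capacity value nor the optimality of stationary sources is claimed as new here.

Our contribution is a simpler proof, in three steps.

1) For an *arbitrary* source, the best state estimator does at least as well as one with a fixed gain. This inequality is linear in the second moments, so it can be averaged over time.
2) Among the best matrices that satisfy the averaged inequality, one with the largest trace satisfies the Riccati equation.
3) Every solution of that equation that meets the power constraint is realized by loading the channel memory and ignoring the outputs received meanwhile. The error covariance then starts at the fixed point and stays there.

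Several ingredients are borrowed. The joint covariance of state error and input, the Riccati inequality and time averaging are used in [7], [11]; see also [5]. That the inequality can be made tight is shown in [7, Lemma 7] and [8, Lemma 2]. The latter raises the state block while fixing the other blocks, as we do, but invokes the theory of maximal Riccati solutions. Initial phases that embed the message in the state occur in [4], [8], and steady-state Kalman filter codes in [8], [12]. Identity (11) is the textbook completion of squares [13]. The savings come from applying the fixed-gain comparison directly to an arbitrary encoder, from the trace argument, and from starting exactly at the fixed point. As in [10], our statements concern information rates.

**Notation:** Vectors are underlined, matrices are bold, and $Y_i^j=(Y_i,\ldots,Y_j)$. We write $\mathbf K\preceq\mathbf K'$ if $\mathbf K'-\mathbf K$ is non-negative definite. Differential entropy is denoted by $h$.

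## II. CHANNEL MODEL REFORMULATION

We recall the model of [10]. The channel is $R_t=X_t+N_t$. The noise $N_t$ is obtained by passing white Gaussian noise of variance $\sigma^2>0$ through

$$H(z)=\Big(1-\sum_{m=1}^{M}a_mz^{-m}\Big)\Big/\Big(1+\sum_{k=1}^{L}c_kz^{-k}\Big),\tag{1}$$

whose numerator and denominator have all their roots strictly inside the unit circle. We have $X_t=0$ for $t\le0$, and the noise history is known at both ends. Fix an integer delay $\nu\ge1$, and pad the coefficients with zeros so that $M=L+\nu$.

Apply the invertible filter $H^{-1}(z)$ to the output, delay the result by $\nu$ samples, and call it $Y_t$. With $\xi_t=\sum_m a_m\xi_{t-m}+X_t$, we get $Y_t=\xi_{t-\nu}+\sum_kc_k\xi_{t-\nu-k}+W_t$, where the $W_t$ are i.i.d. $\mathcal N(0,\sigma^2)$. In terms of the state $\underline S_t=[\xi_t,\ldots,\xi_{t-M+1}]^{\mathrm T}$,

$$\underline S_t=\mathbf A\underline S_{t-1}+\underline bX_t,\qquad Y_t=\underline c^{\mathrm T}\underline S_{t-1}+W_t,\qquad \underline S_0=\underline 0.\tag{2}$$

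Here $\mathbf A$ is the companion matrix with first row $[a_1,\ldots,a_M]$, $\underline b=[1,0,\ldots,0]^{\mathrm T}$, and $\underline c=[0,\ldots,0,1,c_1,\ldots,c_L]^{\mathrm T}$ with $\nu-1$ leading zeros. We use only two properties of this model.

I) The eigenvalues of $\mathbf A$ lie strictly inside the unit circle, so $\sum_k\|\mathbf A^k\|<\infty$.

II) The state is a shift register, and $X_t$ can give $\xi_t$ any value. Hence $M$ inputs can set $\underline S_M$ to any prescribed vector. For $t\le M$, the state $\underline S_t$ determines all earlier states.

When choosing $X_t$, the transmitter knows $Y_1^{t-1}$, that is, the original outputs up to $R_{t-\nu-1}$. This is the convention of the encoder and of the formula in [10]. The verbal description there also grants $R_{t-\nu}$, with $\nu>1$. That reading is covered by replacing $\nu$ with $\nu-1$ throughout.

## III. INFORMATION RATE AND ESTIMATION ERROR

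*Definition 1 (Sources):* A *source* consists of a message $\mathcal M$, independent of $W_1,W_2,\ldots$, and inputs $X_t=X_t(\mathcal M,Y_1^{t-1})$ with finite second moments such that

$$\lim_{n\to\infty}\frac1n\sum_{t=1}^n\mathrm E[X_t^2]=P.\tag{3}$$

All other randomness available to the transmitter is included in $\mathcal M$. The *information rate* is

$$\mathcal I=\limsup_{n\to\infty}\frac1nI(\mathcal M;Y_1^n).\tag{4}$$

A source is *Gauss-Markov* if its inputs and outputs are jointly Gaussian and the law of $X_t$ given $(\underline S_0^{t-1},Y_1^{t-1})$ depends only on $(\underline S_{t-1},Y_1^{t-1})$. It is *asymptotically stationary* if the finite-dimensional laws of $(X_{t+k},Y_{t+k})_{k\ge0}$ converge, as $t\to\infty$, to those of a stationary process. □

As in the proof of [10, Theorem 3], stationarity is understood asymptotically. Since $Y_1=W_1$, exact stationarity from time 1 would force a zero input.

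*Definition 2 (Admissible matrices):* For $\underline\ell\in\mathbb R^M$ and a symmetric matrix $\boldsymbol\Sigma=\begin{bmatrix}\mathbf K&\underline\gamma\\ \underline\gamma^{\mathrm T}&p\end{bmatrix}$, with $\mathbf K$ of size $M\times M$, put

$$\mathbf F(\boldsymbol\Sigma,\underline\ell)=\big[\mathbf A-\underline\ell\,\underline c^{\mathrm T},\ \underline b\big]\,\boldsymbol\Sigma\,\big[\mathbf A-\underline\ell\,\underline c^{\mathrm T},\ \underline b\big]^{\mathrm T}+\sigma^2\underline\ell\,\underline\ell^{\mathrm T}.\tag{5}$$

We call $\boldsymbol\Sigma$ *admissible* if $\boldsymbol\Sigma\succeq0$ and

$$\mathbf K\preceq\mathbf F(\boldsymbol\Sigma,\underline\ell)\quad\text{for every }\underline\ell.\tag{6}$$

We also write

$$r(\mathbf K)=\frac12\log\Big(1+\frac{\underline c^{\mathrm T}\mathbf K\underline c}{\sigma^2}\Big).\tag{7}$$

□

The map $\mathbf F$ is affine and order-preserving in $\boldsymbol\Sigma$. The function $r$ is concave and nondecreasing.

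*Lemma 1:* For every source and every $n$, there is an admissible $\boldsymbol\Sigma$ with $p=\frac1n\sum_{t=1}^n\mathrm E[X_t^2]$ and $\frac1nI(\mathcal M;Y_1^n)\le r(\mathbf K)$. □

*Proof:* Let $\hat{\underline S}_t=\mathrm E[\underline S_t\mid Y_1^t]$, and let $\mathbf K_t$ be the covariance of $\underline S_t-\hat{\underline S}_t$. Let $\boldsymbol\Sigma_t$ be the second-moment matrix of the vector $(\underline S_{t-1}-\hat{\underline S}_{t-1},X_t)$, which is independent of $W_t$.

For any $\underline\ell$, the estimator $\mathbf A\hat{\underline S}_{t-1}+\underline\ell\,(Y_t-\underline c^{\mathrm T}\hat{\underline S}_{t-1})$ of $\underline S_t$ has error

$$(\mathbf A-\underline\ell\,\underline c^{\mathrm T})(\underline S_{t-1}-\hat{\underline S}_{t-1})+\underline bX_t-\underline\ell\,W_t.$$

The conditional mean does at least as well, so

$$\mathbf K_t\preceq\mathbf F(\boldsymbol\Sigma_t,\underline\ell).\tag{8}$$

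Take $\boldsymbol\Sigma=\frac1n\sum_{t=1}^n\boldsymbol\Sigma_t$. It is admissible, because $\mathbf K_0=0$ and (8) give

$$\mathbf K=\frac1n\sum_{t=1}^n\mathbf K_{t-1}\preceq\frac1n\sum_{t=1}^n\mathbf K_t\preceq\mathbf F(\boldsymbol\Sigma,\underline\ell).$$

Since $(\mathcal M,Y_1^{t-1})$ determines $\underline S_{t-1}$ and is independent of $W_t$,

$$I(\mathcal M;Y_1^n)=\sum_{t=1}^n\big[h(Y_t\mid Y_1^{t-1})-h(W_t)\big].\tag{9}$$

The variable $Y_t-\underline c^{\mathrm T}\hat{\underline S}_{t-1}$ has variance $\sigma^2+\underline c^{\mathrm T}\mathbf K_{t-1}\underline c$. By the Gaussian bound on entropy, the $t$-th term of (9) is at most $r(\mathbf K_{t-1})$. Concavity of $r$ finishes the proof. ∎

## IV. FEEDBACK CAPACITY COMPUTATION

### A. Covariance Parameterization

Regressing the last coordinate on the others shows that the matrices $\boldsymbol\Sigma\succeq0$ are exactly those with

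$$\mathbf K\succeq0,\qquad\underline\gamma=\mathbf K\underline d,\qquad p=\underline d^{\mathrm T}\mathbf K\underline d+e^2\tag{10}$$

for some vector $\underline d$ and scalar $e$. For such a triple $(\underline d,e,\mathbf K)$, put

$$\mathbf Q=\mathbf A+\underline b\,\underline d^{\mathrm T},\qquad\psi=\underline c^{\mathrm T}\mathbf K\underline c+\sigma^2,\qquad\underline\ell_*=\mathbf Q\mathbf K\underline c/\psi.$$

Substituting (10) into (5) and completing the square gives

$$\begin{aligned}\mathbf F(\boldsymbol\Sigma,\underline\ell)&=(\mathbf Q-\underline\ell\,\underline c^{\mathrm T})\mathbf K(\mathbf Q-\underline\ell\,\underline c^{\mathrm T})^{\mathrm T}+e^2\underline b\,\underline b^{\mathrm T}+\sigma^2\underline\ell\,\underline\ell^{\mathrm T}\\&=\mathbf R+\psi\,(\underline\ell-\underline\ell_*)(\underline\ell-\underline\ell_*)^{\mathrm T},\end{aligned}\tag{11}$$

where $\mathbf R=\mathbf Q\mathbf K\mathbf Q^{\mathrm T}+e^2\underline b\,\underline b^{\mathrm T}-\psi\,\underline\ell_*\underline\ell_*^{\mathrm T}$. Thus (6) says that $\mathbf K\preceq\mathbf R$. We call the triple *feasible* if $p=P$ and $\mathbf K=\mathbf R$.

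*Lemma 2:*

a) For each $p_0$, the admissible matrices with $p\le p_0$ form a compact set.

b) There is a feasible triple $(\underline d^*,e^*,\mathbf K^*)$ such that $r(\mathbf K)\le r(\mathbf K^*)$ for every admissible $\boldsymbol\Sigma$ with $p=P$. □

*Proof:* a) The set is closed. Write $\|\underline u\|_{\mathbf K}=(\underline u^{\mathrm T}\mathbf K\underline u)^{1/2}$. Condition (6) with $\underline\ell=\underline0$, together with the triangle inequality for the seminorm defined by $\boldsymbol\Sigma$, gives

$$\|\underline u\|_{\mathbf K}\le\|\mathbf A^{\mathrm T}\underline u\|_{\mathbf K}+\sqrt p\,|\underline u^{\mathrm T}\underline b|.$$

Iterating and using property I), we get $\|\underline u\|_{\mathbf K}\le\sqrt{p_0}\sum_{k\ge0}|\underline u^{\mathrm T}\mathbf A^k\underline b|<\infty$. So the diagonal of $\boldsymbol\Sigma\succeq0$ is uniformly bounded, and hence so is $\boldsymbol\Sigma$.

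b) The admissible matrices with $p=P$ form a compact set, which contains the matrix with $\mathbf K=0$ and $\underline\gamma=\underline0$. Among the maximizers of $r(\mathbf K)$ on this set, choose $\boldsymbol\Sigma$ with the largest $\operatorname{tr}\mathbf K$, and write it as in (10).

Form $\boldsymbol\Sigma'$ by replacing the block $\mathbf K$ with $\mathbf R$, keeping $\underline\gamma$ and $p$. Since $\mathbf K\preceq\mathbf R$, we have $0\preceq\boldsymbol\Sigma\preceq\boldsymbol\Sigma'$. By (11),

$$\mathbf R\preceq\mathbf F(\boldsymbol\Sigma,\underline\ell)\preceq\mathbf F(\boldsymbol\Sigma',\underline\ell)\quad\text{for every }\underline\ell.$$

So $\boldsymbol\Sigma'$ is admissible, and it is a maximizer because $r(\mathbf R)\ge r(\mathbf K)$. Hence $\operatorname{tr}\mathbf R\le\operatorname{tr}\mathbf K$. Together with $\mathbf K\preceq\mathbf R$, this forces $\mathbf K=\mathbf R$. ∎

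### B. Feedback Capacity for Stationary Sources

*Lemma 3:* For every feasible triple $(\underline d,e,\mathbf K)$, there is an asymptotically stationary Gauss-Markov source with $I(\mathcal M;Y_1^n)\ge(n-M)\,r(\mathbf K)$ for all $n>M$. □

*Proof:* Let $\mathcal M=(\underline G,Z_{M+1},Z_{M+2},\ldots)$, where $\underline G\sim\mathcal N(\underline0,\mathbf K)$ and the $Z_t\sim\mathcal N(0,1)$ are all independent. By property II), use the first $M$ inputs to set $\underline S_M=\underline G$. Ignore $Y_1^M$, set $\underline m_M=\underline0$, and for $t>M$ let

$$X_t=\underline d^{\mathrm T}(\underline S_{t-1}-\underline m_{t-1})+eZ_t,\tag{12}$$

$$J_t=Y_t-\underline c^{\mathrm T}\underline m_{t-1},\qquad\underline m_t=\mathbf A\underline m_{t-1}+\underline\ell_*J_t.\tag{13}$$

Equation (13) is the steady-state Kalman filter. The source is Gauss-Markov, by (12) for $t>M$ and by property II) for $t\le M$. The error $\underline D_t=\underline S_t-\underline m_t$ satisfies $\underline D_M=\underline G$ and

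$$J_t=\underline c^{\mathrm T}\underline D_{t-1}+W_t,\qquad\underline D_t=\mathbf Q\underline D_{t-1}+e\,\underline bZ_t-\underline\ell_*J_t.\tag{14}$$

We claim that $\underline D_t$ is $\mathcal N(\underline0,\mathbf K)$ and independent of $J_{M+1}^t$. This holds for $t=M$. If it holds for $t-1$, then by (14) the Gaussian pair $(\underline D_t,J_t)$ is independent of $J_{M+1}^{t-1}$, and

$$\operatorname{Var}J_t=\psi,\qquad\mathrm E[\underline D_tJ_t]=\mathbf Q\mathbf K\underline c-\psi\,\underline\ell_*=\underline0,\qquad\operatorname{Cov}\underline D_t=\mathbf F(\boldsymbol\Sigma,\underline\ell_*)=\mathbf K.$$

This proves the claim, and shows that the $J_t$ are i.i.d. $\mathcal N(0,\psi)$.

Now $J_{M+1}^n$ is a function of $Y_1^n$. Also, $(\mathcal M,J_{M+1}^{t-1})$ determines $\underline D_{t-1}$ by (14) and is independent of $W_t$. Therefore

$$I(\mathcal M;Y_1^n)\ge I(\mathcal M;J_{M+1}^n)=\sum_{t=M+1}^n\big[h(J_t)-h(W_t)\big]=(n-M)\,r(\mathbf K).$$

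Finally, $\underline D_t$ is a time-homogeneous Markov chain, driven by the i.i.d. pairs $(Z_t,W_t)$ and started in an invariant law. So $(X_t,J_t)_{t>M}$ is stationary, with $\mathrm E[X_t^2]=\underline d^{\mathrm T}\mathbf K\underline d+e^2=P$, which gives (3). By (13),

$$Y_t=J_t+\sum_{k=1}^{t-M-1}\underline c^{\mathrm T}\mathbf A^{k-1}\underline\ell_*\,J_{t-k}.$$

Extend $(X_t,J_t)$ to a two-sided stationary process and let this sum run to infinity. The result is jointly stationary with the input, and by property I) its mean-square distance from $Y_t$ tends to zero. Hence the source is asymptotically stationary. ∎

*Theorem 1 (Delayed feedback capacity):* For the channel of Section II with power $P>0$, the maximal information rate of asymptotically stationary sources is

$$C_\nu^{\mathrm{fb}}=\max\ \frac12\log\Big(1+\frac{\underline c^{\mathrm T}\mathbf K\underline c}{\sigma^2}\Big),\tag{15}$$

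where the maximum is over all $\underline d$, $e$ and $\mathbf K\succeq0$ that satisfy, with $\mathbf Q=\mathbf A+\underline b\,\underline d^{\mathrm T}$,

$$\underline d^{\mathrm T}\mathbf K\underline d+e^2=P,\tag{16}$$

$$\mathbf K=\mathbf Q\mathbf K\mathbf Q^{\mathrm T}+e^2\underline b\,\underline b^{\mathrm T}-\frac{\mathbf Q\mathbf K\underline c\,\underline c^{\mathrm T}\mathbf K\mathbf Q^{\mathrm T}}{\underline c^{\mathrm T}\mathbf K\underline c+\sigma^2}.\tag{17}$$

The maximum in (15) is attained. The rate $C_\nu^{\mathrm{fb}}$ is achieved by an asymptotically stationary Gauss-Markov source, for which (4) is a limit. No source, stationary or not, has a larger rate. □

*Proof:* Conditions (16) and (17) say that the triple is feasible. Take any source, and for each $n$ take the matrix given by Lemma 1. Choose a subsequence that realizes the upper limit (4). By (3) and Lemma 2a), a further subsequence of these matrices converges to an admissible matrix with $p=P$. Lemma 2b) then gives $\mathcal I\le r(\mathbf K^*)$.

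Applied to the sources of Lemma 3, this bound gives $r(\mathbf K)\le r(\mathbf K^*)$ for every feasible triple. So (15) is attained and equals $r(\mathbf K^*)$. Lemma 3 for $(\underline d^*,e^*,\mathbf K^*)$ gives a source with $\frac1nI(\mathcal M;Y_1^n)\to r(\mathbf K^*)$. ∎

The proof of the formula is now complete. It covers singular $\mathbf K$ and $e=0$ without any case distinction.

The two structural theorems from which [10] derives the formula become consequences. The optimality of Gauss-Markov sources [10, Theorem 1] is part of Theorem 1. The sufficiency of the exact posterior [10, Theorem 2] is the following statement.

*Corollary 1:* The rate $C_\nu^{\mathrm{fb}}$ is also achieved by a source of the form

$$X_t=\underline d_t^{\mathrm T}\big(\underline S_{t-1}-\mathrm E[\underline S_{t-1}\mid Y_1^{t-1}]\big)+e_tZ_t+\mu_t,$$

with deterministic $\underline d_t,e_t,\mu_t$ and i.i.d. standard Gaussian $Z_t$. (proof in Appendix) □

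## V. CONCLUSION

For ARMA Gaussian noise with a stable and stably invertible shaping filter, we proved the delayed feedback formula of Yang and Kavčić from two properties of the state-space model. Stability makes the admissible matrices of given power a compact set, so that an extremal one exists and solves the Riccati equation. The shift-register structure lets the transmitter start at that solution. Apart from compactness and linear algebra, the argument uses only the optimality of the conditional mean and basic properties of entropy and mutual information.

## APPENDIX

### Proof of Corollary 1

This is the center-of-gravity argument of [14], also used in [10, Lemma 2]. Take the optimal source from Lemma 3. For $t\le M$, regress $X_t$ on $\underline S_{t-1}$, which determines all earlier inputs. The source then takes the form

$$X_t=\underline d_t^{\mathrm T}\underline S_{t-1}+e_tZ_t+g_t,\qquad t\ge1,$$

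where $g_t$ is a function of $Y_1^{t-1}$. By (9), we may take $(Z_t)_{t\ge1}$ as the message without changing the rate.

Keep $\underline d_t$ and $e_t$ fixed, and vary the offsets $g_t$. By induction in (2), $\underline S_t$ and $Y_t$ differ from their values for zero offsets by functions of $Y_1^{t-1}$. Thus $Y_1^t$ and the outputs for zero offsets determine each other. Consequently, neither $I(\mathcal M;Y_1^n)$ nor the error $\underline S_t-\hat{\underline S}_t$ depends on the offsets. By orthogonality,

$$\mathrm E[X_t^2]=\underline d_t^{\mathrm T}\mathbf K_{t-1}\underline d_t+e_t^2+\mathrm E\big[(\underline d_t^{\mathrm T}\hat{\underline S}_{t-1}+g_t)^2\big].$$

Let $\mu_t^2$ be the last term for the original source. The offsets $g_t=\mu_t-\underline d_t^{\mathrm T}\hat{\underline S}_{t-1}$, defined recursively, give the same power and the same rate. ∎
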